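# Identifying the Leaders of an Unknown Unweighted Noisy Consensus Network Takes Worst-Case Time $\tilde\Theta(k+n^{3/5})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how long a semi-autonomous consensus network must be watched before its leaders can be identified. The $n$ agents interact over an unknown connected, undirected, unweighted graph and are disturbed by independent white noises of equal intensity. At most $k$ agents track constant external inputs with unit gain. Initial states and inputs are polynomially bounded, and all states are observed exactly in continuous time. We give an algorithm that, on every such graph, recovers the leader set with high probability from one passive trajectory of length $O((k+n^{3/5})\log^4n)$. A worst-case lower bound matches this up to logarithms. With a known graph the exponent $3/5$ becomes $1/2$, whereas recovering the graph can require time linear in $n$.

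## I. INTRODUCTION

A group of agents can be steered through a few of its members. For anyone who wants to predict or protect such a group, a basic task is to find these *leaders* from the observed motion. The observer usually does not know who interacts with whom, so the task appears to contain the whole *network identification problem*.

Network identification from noisy trajectories is well studied. The stationary covariance of a consensus network determines its Laplacian [3]. Sparse linear drifts can be learned by penalized regression, with guarantees that depend on the degree and the stability margin [4], [5]. Dense drifts require time linear in the dimension [6]. For sparse Gaussian models observed through Glauber dynamics, mixing assumptions have recently been removed [7]. In leader–follower systems, [8] reads the leaders from an estimated network, and [9] reconstructs the couplings of unobserved leaders with short memory.

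Matmon and Zelazo [1] proposed finding the leaders *without* reconstructing the network. They asked which graphs allow identification from trajectories, and by what algorithm. Their method estimates the Fiedler vector of the grounded Laplacian from the relative tempo [2] and sorts its entries. It is aimed at graphs with densely connected followers and mutually nonadjacent leaders. Example 1 below shows that no method based on this vector alone can cover all graphs.

The main contribution of this paper is an answer to both questions for the noise-driven version of their model. Under Assumption 1 below, the leaders of *every* connected graph can be identified. The worst-case observation times are as follows.

| Task | Observation time | Result |
|---|---|---|
| Find the leaders, graph known | $\tilde\Theta(k+n^{1/2})$ | Proposition 1 |
| Find the leaders, graph unknown | $\tilde\Theta(k+n^{3/5})$ | Theorems 1, 2, Proposition 1 |
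| Find the graph, leaders known | at least $n/2$ | Proposition 1 |

With few leaders, leader identification is therefore polynomially faster than network identification, although ignorance of the graph has a polynomial price. We assume no degree bound, spectral gap or stationarity. To our knowledge, no sublinear guarantee valid for all graphs was previously available.

Several devices in the proofs are borrowed. These are the repeated halving of a diagonal shift used in spectral sparsification [11], the fresh-sample "golfing" iteration [12], spectral truncation [13], and Gaussian smoothing of lattices [17].

Section II states the problem. Section III relates velocity fluctuations to the cuts of the graph, and Section IV turns this relation into an algorithm. Section V constructs the worst-case networks, and Section VI concludes.

*Notations.* The Euclidean norm is $|\cdot|$, and $\|z\|_A^2=z^TAz$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2$ norm of a signal. The indicator of a set $U$ is $\mathbf 1_U$, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde\Theta$ hides powers of $\log n$. Throughout, $n$ is sufficiently large.

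## II. PROBLEM STATEMENT

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ nodes and Laplacian $L$. Let $\mathcal V_\ell$ be the leader set, and put $\delta=\mathbf 1_{\mathcal V_\ell}$. We consider the protocol of [1] with the usual process noise [10]:
$$
dx=\big(-Mx+\operatorname{diag}(\delta)u\big)dt+dW,\qquad M=L+\operatorname{diag}(\delta). \tag{1}
$$
Here $u$ is constant and $W$ is a standard Brownian motion in $\mathbb R^n$. Any other common positive noise intensity reduces to this one by rescaling $x$ and $u$.

**Assumption 1.** The graph is simple, undirected and connected. We have $1\le|\mathcal V_\ell|\le k<n$ and $\|x(0)\|_\infty,\|u\|_\infty\le R$, where $R\ge1$. The observer knows $k$ and $R$, and sees $x(t)$ for $0\le t\le T$. Statements using $\tilde\Theta$ take $R$ polynomial in $n$.

The grounded Laplacian $M$ is positive definite, has norm at most $n+1$, and satisfies
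$$M\mathbf 1=\delta. \tag{2}$$
Since $M^{-1}$ has nonnegative entries, the equilibrium $x^*=M^{-1}\operatorname{diag}(\delta)u$ satisfies $\|x^*\|_\infty\le R$.

**Example 1.** Let $\varphi=(1+\sqrt5)/2$. The path $1-2-3-4$ with leaders $\{1,3\}$ has Fiedler vector $(1,\varphi,\varphi,\varphi^2)^T$ and Fiedler eigenvalue $\varphi^{-2}$. So does the path $1-3-2-4$ with leaders $\{1,2\}$. Hence even the exact Fiedler pair does not determine the leaders.

We address two problems:

- i) Construct an algorithm that recovers $\mathcal V_\ell$ for every network satisfying Assumption 1.
- ii) Determine the shortest observation time for which this is possible.

## III. VELOCITY FLUCTUATIONS AND SMALL CUTS

By (2), we need only one matrix–vector product. We approach it through the shifted matrices
$$K=K_\Omega=M+\Omega I,$$
whose inverses can be estimated from low-pass filtered velocities.

**Definition 1 (Velocity Probe).** Let $1/n\le\Omega\le4n$ and $(\log n)/\Omega\le h\le n^2$. Put $p=\lceil18\log_2(nR)\rceil$ and $c_j=(-1)^j\binom pj\binom{2p}p^{-1/2}$. For a starting time $t_0$ and $0\le t\le2h$, define
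$$
X(t)=\sum_{j=0}^pc_j\,x(t_0+2hj+t),\qquad Y(t)=\int_0^te^{-\Omega(t-s)}\,dX(s).
$$
The *probe* is the matrix $Z=\frac2h\int_h^{2h}YY^Tdt$. It uses an observation window of length $2h(p+1)$.

**Lemma 1.** Let $\mathcal F$ be the history up to $t_0$, and let $\Delta=KZ-I$. There is an absolute constant $C_0\ge1$ such that, on the event $|x(t_0)-x^*|\le(nR)^4$, all $\mathcal F$-measurable vectors $w,q$ satisfy
$$
\mathbb E\big[(w^T\Delta q)^2\mid\mathcal F\big]\le\frac{C_0}h\,|w|^2\,\|q\|_{K^{-1}}^2. \tag{3}
$$

*Proof.* Since $\sum c_j=0$ and $\sum c_j^2=1$, we have $dX=-MX\,dt+dB$ for a standard Brownian motion $B$. Moreover, $X(0)=\theta+\zeta$, where
$$
\theta=\tbinom{2p}p^{-1/2}(I-e^{-2hM})^p(x(t_0)-x^*).
$$
The bound $\binom{2p}p\ge2^p$ gives $|\theta|\le n^{-5}$. In an orthonormal eigenbasis of $M$, the pairs $(\zeta_a,B_a)$ are centered Gaussian, mutually independent, and independent of $\mathcal F$.

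Fix a mode $a$ with eigenvalue $\mu$, and put $\lambda=\lambda_a=\mu+\Omega$ and $\rho=e^{-2h\mu}$. Then
$$\zeta_a=\sum_{l=1}^p\Big(\sum_{j\ge l}c_j\rho^{j-l}\Big)\epsilon_l,$$
where the innovations $\epsilon_l$ are independent with variance at most $1/(2\mu)$. Up to sign, the inner sums are Taylor coefficients of $\binom{2p}p^{-1/2}(1-z)^p/(1-\rho z)$. On the unit circle, $|1-z|\le2|1-\rho z|$. By Parseval's identity, their squares sum to at most $4\binom{2p-2}{p-1}/\binom{2p}p\le2$. Thus $\mathbb E\zeta_a^2\le1/\mu$.

First suppose $\theta=0$. With $\phi(t)=\int_0^te^{-\mu s-\Omega(t-s)}ds$, we have
$$
Y_a(t)=\int_0^t\phi'(t-s)\,dB_a(s)-\mu\phi(t)\zeta_a. \tag{4}
$$
Direct integration over $[0,\infty)$ gives
$$
\int\phi'^2=\frac1{2\lambda},\qquad\int t\,\phi'^2=\frac1{2\lambda^2},\qquad\int\phi^2=\frac1{2\mu\Omega\lambda}.
$$
The transfer function of $\phi'$ is $i\omega/((i\omega+\mu)(i\omega+\Omega))$, of modulus at most $1/\lambda$. On $L^2[h,2h]$, the covariance of the first term in (4) therefore has norm at most $\lambda^{-2}$. Its trace is within $1/(2\lambda^2)$ of $h/(2\lambda)$.

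The second term has mean squared norm at most $\mu\int_h^{2h}\phi^2\le9/\lambda^2$. For $\mu\le2\Omega$, this follows from the last integral above. For $\mu>2\Omega$, use $\phi(t)\le2e^{-\Omega t}/\mu$ and $e^{-2\Omega h}\le n^{-2}$.

By the triangle inequality and $h\lambda\ge1$, the covariance $\Sigma_a$ of $Y_a$ satisfies
$$
\|\Sigma_a\|\le\frac C{\lambda_a^2},\qquad\Big|\operatorname{tr}\Sigma_a-\frac h{2\lambda_a}\Big|\le\frac{C\sqrt h}{\lambda_a^{3/2}}.
$$
For $a\ne b$, it follows that
$$\mathbb E\Delta_{ab}^2=\frac{4\lambda_a^2}{h^2}\operatorname{tr}(\Sigma_a\Sigma_b)\le\frac C{h\lambda_b}.$$
The same final bound holds for $a=b$, by adding the squared bias to the variance $8\lambda_a^2h^{-2}\operatorname{tr}\Sigma_a^2$.

Off-diagonal entries belonging to different unordered pairs are uncorrelated. Their contribution to $w^T\Delta q$ thus has second moment at most $Ch^{-1}\sum_{a,b}w_a^2q_b^2/\lambda_b$. The diagonal contribution has root mean square at most
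$$C\sum_a\frac{|w_aq_a|}{\sqrt{h\lambda_a}}\le\frac C{\sqrt h}|w|\|q\|_{K^{-1}}.$$

Finally, restoring $\theta$ changes $Y(t)$ by at most $|\theta|$, because $0\le\mu\phi\le1$. Since $\sum_a\operatorname{tr}\Sigma_a\le Chn^2$, the change in $Z$ has root mean square norm at most $Cn^{-4}$. The resulting change in $w^T\Delta q$ has root mean square at most $Cn^{-4}\|K\|^{3/2}|w|\|q\|_{K^{-1}}$, which is absorbed in (3). ∎

We will use at most $n$ probes, on consecutive disjoint windows with deterministic starting times $t_0\le n^2R^2$. At such times $\mathbb E|x(t_0)-x^*|^2\le5n^3R^2$. In the analysis, we replace $\theta$ by zero whenever the event in Lemma 1 fails. This alters the run with probability at most $5n^{-4}$, and lets us use (3) without qualification.

Call a subspace $\mathcal U\subseteq\mathbb R^n$ *known* if the observer has $Mz$ for all $z$ in a spanning set. Let $\mathcal H$ be its $K$-orthogonal complement, and let $\Pi$ be the projection onto $\mathcal H$ along $\mathcal U$. The observer can then compute $\mathcal H$, $\Pi$ and $K(I-\Pi)$ exactly.

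For a $K$-orthonormal basis $(f_a)$ of $\mathcal H$, set $D=\sum_a|f_a|^2$. Summing (3) over $w=f_a$ gives
$$
\mathbb E\big[\|\Pi(Z-K^{-1})q\|_K^2\mid\mathcal F\big]\le\frac{C_0D}h\|q\|_{K^{-1}}^2. \tag{5}
$$
Thus $D$ controls the time needed to estimate the unknown part of $K$. The next lemma shows that $D$ is small, on every graph, once the small cuts are known.

**Lemma 2.** Let $\kappa>0$ and $H_\kappa=\{i:\deg(i)>\kappa/4\}$. Suppose that $\mathcal U$ contains every vector $g$ that is $\{0,1\}$-valued on $H_\kappa$ and satisfies $\|g\|_K^2\le\kappa/2$. Then
$$D\le320\,n\lceil\Omega^{-1/2}\rceil/\kappa.$$

*Proof.* Put $r=\lceil\Omega^{-1/2}\rceil$ and $\beta=\kappa/320$. We claim that $\|f\|_\infty^2\le(r/\beta)\|f\|_K^2$ on $\mathcal H$. This suffices, because $\sum_af_a(i)^2$ is the maximum of $f(i)^2$ over the $K$-unit ball of $\mathcal H$.

Otherwise, some $f\in\mathcal H$ has $\max_if_i=1$ and $\|f\|_K^2<\beta/r$. Then
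$$\sum_{i:f_i>1/2}(\Omega+\delta_i)<4\beta/r, \tag{6}$$
so fewer than $4\beta r$ nodes have $f_i>1/2$.

Split $(1/2,1]$ into $r$ intervals of length $3\gamma$, where $\gamma=1/(6r)$. For an interval $I$, let $e_I$ be the sum, over edges $ij$, of the squared length of the part of $I$ between $f_i$ and $f_j$. Then $\sum_Ie_I<\beta/r$.

Fewer than $r/2$ intervals have $e_I\ge72\beta\gamma^2$. Fewer than $r/2$ contain the values of at least $8\beta$ nodes. Choose an interval $I$ with neither property, and let $[\alpha,\alpha+\gamma]$ be its middle third.

A node with value in this middle third has fewer than $8\beta$ neighbors with values in $I$. It has fewer than $72\beta$ other neighbors, since each contributes at least $\gamma^2$ to $e_I$. Its degree is therefore below $80\beta=\kappa/4$. Consequently,
$$g=\min\{1,(f-\alpha)_+/\gamma\}$$
is $\{0,1\}$-valued on $H_\kappa$. By (6), $\|g\|_K^2<72\beta+4\beta<\kappa/2$, so $g\in\mathcal U$.

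However, $g$ is a nondecreasing function of $f$ that vanishes where $f\le1/2$. Hence
$$
g^TKf=\sum_{ij\in\mathcal E}(g_i-g_j)(f_i-f_j)+\sum_i(\Omega+\delta_i)g_if_i\ge\Omega>0.
$$
This contradicts $f\in\mathcal H$. ∎

## IV. A LEADER IDENTIFICATION ALGORITHM

The algorithm lowers $\Omega$ in stages. At each stage it estimates $M\mathbf 1_U$ for a family of small cuts $U$. These vectors are integral, so rounding removes the statistical error completely. Lemma 2 then shows that the next stage needs no longer a window.

---

**Algorithm 1: Leader Identification from Velocity Fluctuations**

1. Set $\kappa=\max\{2k,n^{3/5}\}$, $h=10^9C_0\kappa$ and $J=\lceil C_1\log n\rceil$, where $C_1$ is a large absolute constant. Let $\Omega$ be the smallest number $2^j\kappa\ge n+1$ with integer $j\ge0$. Set $\mathcal U=\{0\}$ and $\tilde K=\Omega I$.

2. While $\Omega>\kappa/(4n)$, perform the following stage.

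   **a) Approximate $K$.** Let $P$ send $z$ to the coordinates of $\Pi z$ in a $\tilde K$-orthonormal basis of $\mathcal H$. For each of $J$ fresh probes, form $PZP^T$ and cap its eigenvalues at $10^4$. Let $\bar S$ be the average, and put
   $$\hat K=P^T\bar S^{-1}P+(I-\Pi)^TK(I-\Pi).$$

   **b) Select cuts.** Find a symmetric $K'$ with nonpositive off-diagonal entries, nonnegative row sums, and $0.9\hat K\preceq K'\preceq1.1\hat K$. Put $H=\{i:e_i\notin\mathcal U\}$. View the Schur complement of $K'$ onto $H$ as the grounded Laplacian of a weighted graph on $H\cup\{*\}$. Compute a Gomory–Hu tree of this graph. For each tree edge of weight at most $2\kappa$, select the side $U$ that does not contain $*$.

   **c) Learn the cuts.** For each selected $U$, start from $z_0=\Pi\mathbf 1_U$. With fresh probes $Z_0,\dots,Z_{J-1}$, shared by all $U$, compute
   $$q_b=\hat Kz_b,\qquad z_{b+1}=z_b-\Pi Z_bq_b,$$
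   $$\hat y=K(I-\Pi)\mathbf 1_U+\sum_{b<J}\big(q_b-K(I-\Pi)Z_bq_b\big).$$
   Repeat this $J$ times. Round the coordinatewise median of $\hat y-\Omega\mathbf 1_U$, and store it as $M\mathbf 1_U$.

   **d) Update.** Add the selected indicators to $\mathcal U$, set $\tilde K=\hat K$, and halve $\Omega$.

3. Compute $M\mathbf 1$ from the stored products and return its support.

If a step cannot be carried out, report failure.

---

**Lemma 3.** Suppose a stage starts with correct stored products, $\frac12K\preceq\tilde K\preceq3K$, and $D\le960\kappa$. With conditional probability at least $1-n^{-2}$:

- i) $0.97K\preceq\hat K\preceq1.03K$;
- ii) the enlarged $\mathcal U$ contains every $g$ with $\|g\|_K^2\le\kappa$ that is $\{0,1\}$-valued on $H$;
- iii) all new stored products are correct.

*Proof.* The factor $C_0D/h$ in (5) is at most $\varepsilon^2$, where $\varepsilon=10^{-3}$.

*Part i).* Let $A$ be the $K$-Gram matrix of the basis chosen in step a). Then
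$$\tfrac13I\preceq A\preceq2I,\qquad PK^{-1}P^T=A^{-1},\qquad|Pz|^2\le3\|\Pi z\|_K^2.$$
Put $S=PZP^T$. Applying (5) to $q=P^Tv$ for all $v$ gives $\mathbb E[(S-A^{-1})^2\mid\mathcal F]\preceq9\varepsilon^2I$. In particular, $\mathbb E[S^2\mid\mathcal F]\preceq19I$.

Capping subtracts a positive semidefinite matrix bounded by $S^2/10^4$. The conditional mean of each capped matrix is therefore within $3\varepsilon+0.0019<0.005$ of $A^{-1}$.

We now use the matrix Azuma inequality [14]. An average of $J$ symmetric martingale differences, of order at most $n$ and norm at most $\Theta$, exceeds $t$ in norm with probability at most $2n\exp(-Jt^2/(8\Theta^2))$. For large $C_1$, we obtain $\|\bar S-A^{-1}\|\le0.01$ with probability at least $1-n^{-3}$. Then $0.97A\preceq\bar S^{-1}\preceq1.03A$. Part i) follows from
$$K=P^TAP+(I-\Pi)^TK(I-\Pi).$$
We work on this event from now on.

*Part ii).* The matrix $K$ is feasible in step b), and every feasible $K'$ satisfies $\frac12K\preceq K'\preceq2K$. Schur complementation preserves the required signs of the entries and row sums [15]. In the resulting graph, the cut $U\subseteq H$ has capacity
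$$\min\{\|g\|_{K'}^2:g|_H=\mathbf 1_U\}. \tag{7}$$
By the defining property of a Gomory–Hu tree [16], deleting a tree edge gives a minimum cut between its endpoints. The weight of the edge is the capacity of that cut.

Let $g$ be as in ii), with $g|_H=\mathbf 1_{U'}$. By (7), the cut $U'$ has capacity at most $2\kappa$. It therefore separates the endpoints of no tree edge of weight above $2\kappa$. Telescoping along the tree from $*$ expresses $\mathbf 1_{U'}$ as a linear combination of the selected indicators. The difference $g-\mathbf 1_{U'}$ is supported outside $H$, so it already belongs to $\mathcal U$.

*Part iii).* The projection $\Pi$ annihilates vectors supported outside $H$. Thus (7) gives $\|z_0\|_K^2\le4\kappa$ for each selected cut. Moreover,
$$z_{b+1}=\Pi(I-K^{-1}\hat K)z_b-\Pi(Z_b-K^{-1})q_b.$$
Part i) gives $\|q_b\|_{K^{-1}}\le1.03\|z_b\|_K$. By (5), the root mean square of $\|z_b\|_K$ contracts by a factor at most $0.03+1.03\varepsilon<1/2$. Hence $\mathbb E\|z_b\|_K^2\le4^{1-b}\kappa$.

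Summing $K(z_b-z_{b+1})=K\Pi Z_bq_b$ yields
$$K\mathbf 1_U-\hat y=\sum_{b<J}(KZ_b-I)q_b+Kz_J.$$
By (3), each coordinate has root mean square at most
$$4.12\sqrt{C_0\kappa/h}+2^{1-J}\sqrt{\kappa\|K\|}\le\tfrac14.$$
Each repetition thus estimates a given coordinate with error below $1/2$, with conditional probability at least $3/4$. Azuma's inequality and a union bound show that all of the at most $n^2$ medians round correctly, except with probability $n^{-3}$. ∎

**Theorem 1.** Under Assumption 1, Algorithm 1 returns $\mathcal V_\ell$ with probability at least $1-1/n$. It uses one trajectory of length
$$T\le C\,(k+n^{3/5})\log^3n\,\log(nR).$$

*Proof.* We verify the hypotheses of Lemma 3 inductively. The comparison between $\tilde K$ and $K$ holds initially because $\Omega\ge\|M\|$. It persists by Lemma 3 i) and $K_\Omega\preceq K_{2\Omega}\preceq2K_\Omega$.

For $\Omega\ge\kappa/4$, we have $D\le n/\Omega\le4\kappa$. At the stage $\Omega=\kappa/2$, every node $i\notin H_\kappa$ satisfies
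$$\|e_i\|_K^2\le\kappa/4+1+\kappa/2\le\kappa.$$
So $e_i$ enters $\mathcal U$, and $H\subseteq H_\kappa$ at all later stages.

For $\Omega\le\kappa/8$, Lemma 3 ii) at the preceding stage now supplies the hypothesis of Lemma 2. Since $\Omega>\kappa/(4n)$,
$$
D\le320\Big(\frac n\kappa+2\Big(\frac n\kappa\Big)^{3/2}\Big)\le960\kappa.
$$
The last inequality is where $\kappa\ge n^{3/5}$ is needed.

At the final stage, $\|\mathbf 1\|_K^2\le k+\Omega n\le\kappa$. Thus $\mathbf 1$ enters $\mathcal U$, and (2) gives the leaders.

There are $O(\log n)$ stages, so the total failure probability is below $1/n$. Each stage uses $O(\log^2n)$ probes, each of length $O(\kappa\log(nR))$. ∎

Once the probes are evaluated, the computation takes polynomial time in the real-arithmetic model. It consists of linear algebra, minimum cuts, and semidefinite feasibility problems with inverse-polynomial slack.

The theorem also covers ramp inputs, and more generally polynomial inputs of fixed degree $r$ with coefficients bounded by $R$. Indeed, the probes annihilate the particular solution $\sum_{j\le r}(-1)^jM^{-j-1}\operatorname{diag}(\delta)u^{(j)}(t)$. Since $\|M^{-1}\|\le n^2$, subtracting this solution only replaces $R$ by $n^{O(r+1)}R$.

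## V. WORST-CASE EXAMPLES

In this section $x(0)=u=0$, so $\operatorname{Cov}x(t)\preceq\frac12M^{-1}$. By Girsanov's formula, the relative entropy between the path laws for drift matrices $M$ and $M'$ is
$$\tfrac12\,\mathbb E_M\int_0^T|(M-M')x|^2dt. \tag{8}$$
We also use the identity $w^TM^{-1}w=\max_{f\ne0}(w^Tf)^2/\|f\|_M^2$.

A leader is pulled toward its input, which here is zero. We construct networks in which an affine combination of the other agents' trajectories is nearly zero. The pull of the input then looks like the pull of one extra neighbor.

**Definition 2 (Two-Hub Network).** Put
$$\Lambda=\log n,\qquad T=n^{3/5}\Lambda^{-4},\qquad\eta=\Lambda^{-5},\qquad d=\lceil T/\eta\rceil.$$
Let $m$ be the largest odd integer at most $n/(2d)$. Let $s$ be the smallest odd integer at least $\Lambda^2$, and put $N=ms$.

- i) Take the Cartesian product of an $m$-node path and the complete graph on $d$ nodes. Call its copies of the complete graph *layers*, and call the first $s$ nodes of each layer *ports*.
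- ii) Add two *hubs* $o_+$ and $o_-$. Join each of the remaining $F=n-2-md$ nodes to both hubs.
- iii) Given $\sigma\in\{\pm1\}^N$ with $\sum_j\sigma_j=\pm1$, join port $j$ to $o_{\sigma_j}$.
- iv) Make the hub with fewer ports the only leader.

Both hubs have the same diagonal entry $a_0=F+(N+1)/2$ in $M$. Let $y=(x_{o_+}-x_{o_-})/\sqrt2$. Let $x'$ collect $(x_{o_+}+x_{o_-})/\sqrt2$ and all non-hub states. In these coordinates, with $\sigma$ extended by zeros,
$$
M=\begin{bmatrix}M_0&-\sigma/\sqrt2\\-\sigma^T/\sqrt2&a_0\end{bmatrix},
$$
and $M_0$ does not depend on $\sigma$.

The $F$ common neighbors give $(M^{-1})_{yy}\le1/F$. By (8), deleting the upper right block costs relative entropy at most $NT/(8F)=O(\Lambda^{-3})$. Up to $o(1)$ in total variation, we may therefore work with
$$
dx'=-M_0x'dt+dW',\qquad dy+a_0y\,dt=\frac1{\sqrt2}\sum_j\sigma_jx_j\,dt+dW_y. \tag{9}
$$
In (9), the law of $x'$ does not depend on $\sigma$.

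We next split the port trajectories into slow and fast parts. Let $\psi_0,\dots,\psi_{m-1}$ be orthonormal eigenvectors of the path Laplacian, with eigenvalues $\nu_q\le(\pi q/m)^2$. Let $B$ be the Laplacian of one layer plus the diagonal indicator of its ports.

On zero-sum vectors supported on the ports, $B$ has eigenvalue $d+1$. It also preserves the plane of vectors that are constant on the ports and on their complement. In this plane it has unit eigenvectors $\chi,\chi'$, with eigenvalues $\nu\le s/d$ and $\nu'\ge d$. The entries of $\chi$ are proportional to $1/(d+1-\nu)$ on ports and to $1/(d-\nu)$ elsewhere. Its port entry $\alpha$ thus satisfies $1/(4d)\le\alpha^2\le1/d$.

The following vectors have zero sum over the ports, so they are decoupled from the hubs and are eigenvectors of $M_0$:

- $\psi_q\otimes\chi$ and $\psi_q\otimes\chi'$ for $q\ge1$;
- $\psi_q\otimes v$ for $q\ge0$, where $v$ is a zero-sum port vector.

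Their span contains every zero-sum vector supported on the $N$ ports. Let $\bar x$ be the average of all port states. For a port $j$ in layer $l$, we obtain
$$
x_j=z_l+r_j,\qquad z_l=\bar x+\alpha\sum_{q\ge1}\psi_q(l)\,\xi_q. \tag{10}
$$
The $\xi_q=(\psi_q\otimes\chi)^Tx'$ are independent Ornstein–Uhlenbeck processes with rates $\mu_q=\nu+\nu_q$. The remainders $r_j$ come from $N-1$ orthonormal modes with rates at least $d$.

**Lemma 4.** With probability $1-o(1)$, the following statements hold in $L^2[0,T]$.

- i) $\|\sum_ja_jr_j\|^2\le\eta|a|^2$ for all $a\in\mathbb R^N$.
- ii) $\|z_l-z_{l+1}\|^2\le4\eta\Lambda$ for all $l<m$.
- iii) Some $b\in\mathbb R^m$ satisfies $\sum_lb_l=1$, $\|b\|_1\le3$ and $\|\sum_lb_lz_l\|^2\le\eta$.

*Proof.* Let $\Gamma_\mu$ be the covariance operator of an Ornstein–Uhlenbeck process with rate $\mu$, started at zero. Its Cameron–Martin form, on functions with $g(0)=0$, is
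$$\int(g'+\mu g)^2=\int(g'^2+\mu^2g^2)+\mu g(T)^2.$$
This lies between $\int(g'^2+\mu^2g^2)$ and twice that quantity. In the basis $\sin(\omega_jt)$, where $\omega_j=(j-\frac12)\pi/T$, it follows that
$$
\tfrac12\operatorname{diag}\frac1{\omega_j^2+\mu^2}\preceq\Gamma_\mu\preceq\operatorname{diag}\frac1{\omega_j^2+\mu^2}\preceq\Gamma_0=\operatorname{diag}\frac1{\omega_j^2}. \tag{11}
$$
Also, $\operatorname{tr}\Gamma_\mu\le T/(2\mu)$.

*Part i).* The Gram matrix of the $N-1$ fast modes has a diagonal mean with entries at most $\eta/2$. Each entry has variance at most $\eta/d^2$. The expected squared Frobenius deviation is thus at most $N^2\eta/d^2=o(\eta^2)$. The matrix has norm at most $\eta$ with probability $1-o(1)$.

*Part ii).* An edge of a path has effective resistance one. Therefore
$$
\mathbb E\|z_l-z_{l+1}\|^2\le\frac T{2d}\sum_{q\ge1}\frac{(\psi_q(l)-\psi_q(l+1))^2}{\nu_q}\le\frac\eta2.
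$$
The squared norm is a weighted sum of squared Gaussians, so convexity gives $\mathbb E\exp(\|z_l-z_{l+1}\|^2/(2\eta))\le\sqrt2$. Apply Markov's inequality and a union bound.

*Part iii).* Let $f_0$ be the average of all $md$ layer states. It is independent of the $\xi_q$, and its covariance is at most $\Gamma_0/(md)$ by (11). The coefficient vector of $\bar x-f_0$ has zero sum in each layer and squared norm at most $1/N$. Since the layers are complete graphs,
$$\mathbb E\|\bar x-f_0\|^2\le T/(2dN)=o(\eta). \tag{12}$$

We approximate $f_0$ by the $\xi_q$. Split $\{1,\dots,m-1\}$ into its residue classes $Q_0,\dots,Q_{J-1}$ modulo $J=\lceil2\log_2n\rceil$. Put
$$\tau=mT,\qquad A_i=\tau I+\sum_{q\in Q_i}\Gamma_{\mu_q}.$$
We have $\nu=o(1/T)$ and $m/\sqrt T\gg J$. For each $\omega\ge\omega_1$, every class therefore contains at least $m\sqrt{\min(\omega,1)}/(CJ)$ indices with $\mu_q\le\omega$. By (11),
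$$
A_i\succeq A:=\operatorname{diag}\Big(\tau+\frac{m\sqrt{\min(\omega_j,1)}}{CJ\,\omega_j^2}\Big),\qquad\|A\|\le n^2.
$$
Splitting the following trace at $\omega_*=(JT)^{-2/3}$ gives
$$
\vartheta:=\operatorname{tr}(A^{-1}\Gamma_0)\le C\Big(\frac{JT\sqrt{\omega_*}}m+\frac T{\tau\omega_*}\Big)\le\frac{C(JT)^{2/3}}m=O(1/\Lambda). \tag{13}
$$

For $i=0,\dots,J-1$, define $g_i=A_i^{-1}f_i$ and $\beta_q=\langle\xi_q,g_i\rangle$ for $q\in Q_i$. Then set
$$
f_{i+1}=f_i-\tau g_i-\sum_{q\in Q_i}\beta_q\xi_q=\sum_{q\in Q_i}\big(\Gamma_{\mu_q}g_i-\langle\xi_q,g_i\rangle\xi_q\big).
$$
Given $f_i$, the last summands are independent and centered. Centered Gaussian variables satisfy $\mathbb E[U^2V^2]\le3\,\mathbb EU^2\,\mathbb EV^2$. Hence
$$
\mathbb E\big[\|f_{i+1}\|_{A^{-1}}^2\mid f_i\big]\le3\vartheta\langle g_i,A_ig_i\rangle\le\tfrac14\|f_i\|_{A^{-1}}^2.
$$
It follows that $\mathbb E\|f_i\|_{A^{-1}}^2\le4^{-i}\vartheta/(md)$. We also have
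$$\mathbb E\Big[\tau\|g_i\|^2+\sum_{q\in Q_i}\beta_q^2\Big]=\mathbb E\langle g_i,A_ig_i\rangle\le\mathbb E\|f_i\|_{A^{-1}}^2.$$
Since $f_0-\sum_q\beta_q\xi_q=\tau\sum_ig_i+f_J$, summation gives
$$
\mathbb E|\beta|^2\le\frac{2\vartheta}{md},\qquad\mathbb E\Big\|f_0-\sum_q\beta_q\xi_q\Big\|^2\le C(\eta\vartheta+n^{-2})=o(\eta).
$$

Combining this with (12), with probability $1-o(1)$ we have $|\beta|^2\le1/(md)$ and $\|\bar x-\sum_q\beta_q\xi_q\|^2\le\eta$. Take
$$b=\mathbf 1/m-\alpha^{-1}\sum_q\beta_q\psi_q.$$
Its entries sum to one, and $|b|^2\le5/m$, so $\|b\|_1\le3$. By (10), $\sum_lb_lz_l=\bar x-\sum_q\beta_q\xi_q$. ∎

The coefficients $b_l$ are real and depend on the noise, whereas the wiring is discrete and is fixed in advance. The next proof bridges this gap by averaging over a discrete Gaussian family of wirings.

**Theorem 2.** Let $T\le n^{3/5}/\log^4n$. For every estimator of the leader set from $x|_{[0,T]}$, there is a connected simple graph with one leader and $x(0)=u=0$ on which its success probability is at most $\frac12+o(1)$. The $o(1)$ term does not depend on the estimator.

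*Proof.* It suffices to treat the value of $T$ in Definition 2.

*The prior.* Let $\mathcal C_\pm$ be the set of vectors $c\in(2\mathbb Z+1)^m$ with sum $\pm1$. Define $\rho(c)\propto\exp(-|c|^2/(2\Lambda^2))$ on $\mathbb R^m$, normalized to have mass one on $\mathcal C_+$. By symmetry it also has mass one on $\mathcal C_-$. Choose a sign uniformly, and draw $c$ from $\rho$ on the corresponding set.

With probability $1-o(1)$,
$$\|c\|_\infty\le\Lambda^{7/4}\le s. \tag{14}$$
To see this, drop the constraint on the sum, so that the coordinates are independent. Each violates (14) with probability at most $\exp(-\Lambda^{3/2}/C)$. Their sum is symmetric and log-concave on the odd integers, with variance $O(m\Lambda^2)$. It therefore equals $1$ with probability at least $1/n$, and the conditioning is harmless.

When (14) holds, join the first $(s+c_l)/2$ ports of layer $l$ to $o_+$ and the others to $o_-$. The chosen sign determines the leader. We show that this sign cannot be detected.

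*A more informative experiment.* Condition on a path $x'$ satisfying Lemma 4. By (9), the remaining observation is $2^{-1/2}\sum_j\sigma_jx_j$ in white noise. For a real vector $a$ with layer sums $c_l(a)$, Lemma 4 i) gives
$$
\tfrac12\Big\|\sum_ja_jx_j\Big\|^2\le\Big\|\sum_lc_l(a)z_l\Big\|^2+\eta|a|^2.
$$
The observation can therefore be simulated, by applying a linear contraction and adding independent noise, from
$$\mathcal Y=\sum_lc_lz_l+G,\qquad\sqrt\eta\,\sigma+G'.$$
Here $G$ and $G'$ are independent standard Gaussians in $\operatorname{span}(z_l)$ and $\mathbb R^N$, respectively.

In each layer, the possible laws of $\sqrt\eta\,\sigma+G'$ have a common component of mass at least $(1-\sqrt\eta)^s\ge1/2$. This second observation can thus be simulated by revealing each $c_l$ independently with probability $1/2$. Let $I$ be the set of unrevealed layers. It suffices to study the data $(x',I,c_{I^c},\mathcal Y)$, which are defined even without the truncation (14).

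With probability $1-o(1)$, every block of $\lceil3\Lambda\rceil$ consecutive layers meets $I$. Condition on such an $I$. By Lemma 4 ii), layers at distance at most $\lceil3\Lambda\rceil$ satisfy $\|z_l-z_{l'}\|\le C/\Lambda$. Move each coefficient of $b$ to a nearest layer in $I$. This gives a vector $b'$, supported on $I$, with
$$
\sum_lb'_l=1,\qquad\|b'\|_1\le3,\qquad\Big\|\sum_lb'_lz_l\Big\|\le C/\Lambda. \tag{15}
$$

*Smoothing.* We use the following standard fact [17]. Let a lattice $\mathcal L$ have a basis $v_1,\dots,v_r$, and let $Q$ be a positive definite form with $Q(v_i)\le\epsilon\le1$. As $t$ ranges over the span of $\mathcal L$, the sum $\sum_{v\in\mathcal L}e^{-Q(v+t)/2}$ equals a constant times a factor between $(1-3e^{-2\pi^2/\epsilon})^r$ and $(1+3e^{-2\pi^2/\epsilon})^r$. This follows from Gram–Schmidt orthogonalization and $r$ one-dimensional Poisson summations.

Let $\mathcal L$ consist of the even integer vectors supported on $I$ with zero sum, and put
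$$Q(v)=\Big\|\sum_lv_lz_l\Big\|^2+|v|^2/\Lambda^2.$$
The vectors $2(e_l-e_{l'})$, for consecutive $l,l'\in I$, form a basis with $Q\le C/\Lambda^2$. The smoothing factor is therefore $1+o(1)$.

Let $\gamma$ be the density of $G$. Under the two signs, $(c_{I^c},\mathcal Y)$ has densities
$$
p_\pm(w,\mathcal Y)=\sum_{c\in\mathcal C_\pm,\ c_{I^c}=w}\rho(c)\,\gamma\Big(\mathcal Y-\sum_lc_lz_l\Big).
$$
The index set for $p_-$ is a translate of $\mathcal L$. The index set for $p_+$, shifted by $-2b'$, is another translate in the same affine subspace. Completing the square and applying the smoothing fact gives, uniformly in $(w,\mathcal Y)$,
$$
p_-(w,\mathcal Y)=(1+o(1))\sum_{c\in\mathcal C_+,\ c_{I^c}=w}\rho(c-2b')\,\gamma\Big(\mathcal Y-\sum_l(c_l-2b'_l)z_l\Big).
$$

Compare this sum with $p_+$ term by term. For $c$ satisfying (14), we have $|c^Tb'|\le3\Lambda^{7/4}$, so $\rho(c-2b')=(1+o(1))\rho(c)$. By (15), the corresponding Gaussian densities are $O(1/\Lambda)$ apart in total variation. Hence
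$$\sum_w\int\min(p_+,p_-)\,d\mathcal Y=1-o(1).$$
The average success probability is thus at most $\frac12+o(1)$, and the same bound holds for at least one wiring. ∎

We finish with the remaining comparisons from the introduction.

**Proposition 1.** Under Assumption 1:

- i) If the graph is known, time $C(k+\sqrt n)\log^2n\log(nR)$ suffices to find the leaders with probability at least $1-1/n$.
- ii) Even on the known complete graph, finding the leaders with worst-case success probability $3/4$ requires $T\ge\max\{k,\sqrt n-1\}$.
- iii) Even with known leaders, finding the graph with worst-case success probability $3/4$ requires $T\ge n/2$.

*Proof.* For i), take $\Omega=n^{-1/2}$ and $h=(k+\sqrt n)\log n$. The observer can compute
$$\frac{1-[(L+\Omega I)Z]_{ii}}{Z_{ii}}=\delta_i-\frac{\Delta_{ii}}{Z_{ii}}.$$
Put $v_i=(K^{-1})_{ii}$, so that $v_i\ge1/\|\mathbf 1\|_K^2\ge1/(k+\sqrt n)$. Apply (3) with $q=e_i$, first for $w=e_i$ and then for $w=K^{-1}e_i$. Both $\Delta_{ii}$ and $Z_{ii}-v_i$ have conditional second moment at most $C_0v_i^2/\log n$. Rounding thus recovers $\delta_i$ with conditional probability $1-o(1)$. A majority vote over $O(\log n)$ probes proves i).

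For ii) and iii), Pinsker's inequality requires (8) to be at least $1/2$ for any two networks with different answers. Start from the complete graph.

With $k\ge2$ leaders,
$$f_i^2\le\frac2k\sum_{j\in\mathcal V_\ell}\big((f_i-f_j)^2+f_j^2\big),$$
so $(M^{-1})_{ii}\le2/k$. Making one leader a follower costs at most $T/(2k)$ in (8), which gives $T\ge k$.

The entrywise bound $0\le e^{-tM}\le e^{-tL}$ gives $\mathbb Ex_i(t)^2\le(t+\frac12)/n$. Moving a single leader therefore costs at most $(T^2+T)/(2n)$. This gives $T\ge\sqrt n-1$, which also covers $k=1$.

Finally, deleting an edge $ij$ costs $\mathbb E\int_0^T(x_i-x_j)^2dt\le T/n$, which proves iii). ∎

## VI. CONCLUSIONS

Under Assumption 1, the fluctuations of a consensus network reveal its leaders on every connected graph. The worst-case observation time is $k+n^{3/5}$ up to logarithmic factors. The same geometry governs both bounds. Small cuts can be learned exactly, and what remains fluctuates no worse than a chain of densely joined cliques. Such a chain is also enough to conceal a leader.

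Several questions remain open. The algorithm relies on integral couplings, equal noise intensities and exact observation of all states, so unknown real weights and measurement noise call for further ideas. The lower bounds concern networks started at rest, and a large transient may allow faster identification. Finally, the constants and logarithmic factors have not been optimized, and would need to be reduced for practical use.
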